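# A SHORT PROOF THAT THE INTERSECTION OF TWO CROSSING SUBMODULAR FLOW SYSTEMS NEED NOT BE BOX-HALF-INTEGRAL

Claude

*Autonomous unpublished manuscript*

Let $V$ be a finite set. A family $\mathcal C$ of subsets of $V$ is called *crossing* if it contains $U\cap W$ and $U\cup W$ whenever $U,W\in\mathcal C$ intersect and do not cover $V$. A function $f:\mathcal C\to\mathbb Z$ is called *crossing submodular* if every such pair satisfies

$$f(U\cap W)+f(U\cup W)\le f(U)+f(W).$$

If the members of $\mathcal C$ are pairwise disjoint, then both conditions hold for any $f$, since only pairs with $U=W$ can intersect.

Given a digraph $D=(V,A)$, crossing submodular functions $f_i:\mathcal C_i\to\mathbb Z$ on crossing families $\mathcal C_i$ over $V$ for $i=1,2$, and bounds $\ell,u\in\mathbb Z^A$, we consider the system

$$y(\delta^+(U))-y(\delta^-(U))\le f_1(U),\qquad \forall U\in\mathcal C_1, \tag{1a}$$

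$$y(\delta^+(U))-y(\delta^-(U))\le f_2(U),\qquad \forall U\in\mathcal C_2, \tag{1b}$$

$$\ell_e\le y_e\le u_e,\qquad \forall e\in A. \tag{1c}$$

Here $\delta^+(U)$ and $\delta^-(U)$ are the sets of arcs leaving and entering $U$. We call (1) *half-integral* if every extreme point of its polytope of solutions lies in $\frac12\mathbb Z^A$. For the system without the bounds (1c), the following is known:

**Theorem 1** (Abdi, Cornuéjols and Zambelli, 2023, [1]). *If $D$ is weakly connected, then the inequalities (1a) and (1b) together form a totally dual integral system.*

The same authors showed that adding (1c) can create fractional extreme points [1, Appendix B]. As reported in [2], Abdi suggested at a 2023 ICERM workshop that their denominators never exceed 2:

**Conjecture 2.** *If $D$ is weakly connected, then (1) is half-integral for all $\ell,u\in\mathbb Z^A$.*

Goemans and Pan [2] refuted this with a digraph on six arcs and the bounds $-2\le y_e\le 1$. Their proof exhibits a feasible point and six constraints tight at it, whose linear independence is left to a determinant computation. In this note, we prove their theorem with a path on five arcs and the bounds $0\le y_e\le1$, where the verification is a single chain of inequalities. The remarks after the proof, which it does not depend on, extend the example to every denominator and show that no counterexample is smaller.

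**Theorem 3** (Goemans and Pan, [2]). *For some weakly connected digraph $D=(V,A)$, some crossing submodular functions $f_i:\mathcal C_i\to\mathbb Z$, $i=1,2$, and some $\ell,u\in\mathbb Z^A$, the system (1) is not half-integral.*

*Proof.* Take for $D$ the path

$$1\xrightarrow{\;y_1\;}2\xleftarrow{\;y_2\;}3\xrightarrow{\;y_3\;}4\xleftarrow{\;y_4\;}5\xrightarrow{\;y_5\;}6,$$

with $\ell=\mathbf 0$ and $u=\mathbf 1$. Put $\mathcal C_1=\{\{2,3\},\{4,5\}\}$ with $f_1\equiv0$, and $\mathcal C_2=\{\{1,3,5\}\}$ with $f_2\equiv1$. Each family consists of pairwise disjoint sets, so the hypotheses hold. The system (1) reads

$$y_5\le y_3\le y_1,\qquad y_1+y_2+y_3+y_4+y_5\le1,\qquad \mathbf 0\le y\le\mathbf 1.$$

Every solution satisfies $3y_5\le y_1+y_3+y_5\le1$, and $(\frac13,0,\frac13,0,\frac13)$ is a solution. So the maximum of $y_5$ over the polytope is $\frac13$, and an extreme point attaining it is not half-integral. $\square$

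*Remark.* The idea is that $\mathcal C_1$ makes one variable the smallest of several, while $\mathcal C_2$ bounds their sum. This works for any number $k\ge2$ of variables. Take the path $1,2,\dots,2k$, direct every edge from its odd end to its even end, and let $y_j$ be the variable between $j$ and $j+1$. Put $\ell=\mathbf 0$, $u=\mathbf 1$, and

$$\mathcal C_1=\{\{2j,2j+1\}:1\le j<k\},\quad f_1\equiv0,\qquad \mathcal C_2=\{\{1,3,\dots,2k-1\}\},\quad f_2\equiv1.$$

Then (1a) says $y_{2k-1}\le\dots\le y_3\le y_1$, and (1b) says $\sum_jy_j\le1$. Hence $y_{2k-1}\le1/k$, with equality when the odd-indexed variables are $1/k$ and the others are $0$. Some extreme point therefore has a coordinate equal to $1/k$. Thus Conjecture 2 stays false if $\frac12\mathbb Z^A$ is replaced by $\frac1q\mathbb Z^A$ for any fixed positive integer $q$, even for oriented paths with the unit box.

The use of families of disjoint sets, and of extra arcs that only make $D$ connected, is due to Goemans and Pan. The closing remark of [2] turns a matrix $[\,M_1\mid M_2\,]$ of large determinant, built from two submatrices of incidence matrices, into a counterexample, and proposes a computer program for finding large ones. Our odd-indexed arcs are what that recipe gives when $M_1$ is the incidence matrix of a directed path and $M_2$ is a column of ones. What we add is this choice of matrix and of connecting arcs, which makes the linear algebra unnecessary.

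*Remark.* The example in the proof of Theorem 3 is as small as possible:

**Proposition 4.** *If $D$ is weakly connected and (1) is not half-integral, then $|V|\ge6$, $|A|\ge5$ and $|\mathcal C_1|+|\mathcal C_2|\ge3$.*

We use the box-integrality of the intersection of two base polyhedra ([3, Theorem 49.8], in the form of [1, Theorem 5]). It states that for $f_1,f_2$ as above and $a,b\in\mathbb Z^V$, every extreme point of

$$Q(a,b)=\{x\in\mathbb R^V:\ x(V)=0,\ \ a\le x\le b,\ \ x(U)\le f_i(U)\ \ \forall U\in\mathcal C_i,\ i=1,2\}$$

is integral. We combine this with the standard argument of cutting an edge of an integral polytope by a hyperplane, used for instance in [4, §4.4].

*Proof.* For $z\in\mathbb R^A$, define $\partial z\in\mathbb R^V$ by $(\partial z)_v=z(\delta^+(v))-z(\delta^-(v))$. The left-hand sides of (1a) and (1b) are then $(\partial y)(U)$. Let $y$ be an extreme point that is not half-integral, and let $F=\{e\in A:\ell_e<y_e<u_e\}$. The coordinates of $y$ outside $F$ are integers. Ignoring directions, $(V,F)$ is a forest. Otherwise some nonzero $z$ supported on $F$ has $\partial z=0$, and $y\pm\varepsilon z$ are feasible for small $\varepsilon>0$.

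Once the other coordinates are fixed, those in $F$ are determined by $|F|$ tight constraints from (1a) and (1b). These have coefficients in $\{0,\pm1\}$ and integral right-hand sides. A $\{0,\pm1\}$-matrix of order at most 2 has determinant at most 2 in absolute value, so Cramer's rule forces $|F|\ge3$. In particular, $|\mathcal C_1|+|\mathcal C_2|\ge3$.

Suppose that $|V|\le5$, so that $(V,F)$ has at most two components. If it has two, let $K$ be the vertex set of the smaller one, and otherwise let $K=\emptyset$. Put $x=\partial y$ and $Q=Q(\lfloor x\rfloor,\lceil x\rceil)$. Then $x\in Q$ and $|K|\le2$. Also $x(K)\in\mathbb Z$, because no arc of $F$ enters or leaves $K$.

No nonzero $d$ satisfies both $x\pm d\in Q$ and $d(K)=0$. Indeed, such a $d$ sums to zero on each component of $(V,F)$, so $d=\partial z$ for a nonzero $z$ supported on $F$, and again $y\pm\varepsilon z$ are feasible for small $\varepsilon>0$. Hence the smallest face of $Q$ containing $x$ has dimension at most 1. So either $x$ is integral, or $x=p+td$, where $p$ and $p+d$ are extreme points of $Q$, $0<t<1$ and $d(K)\ne0$. In the second case $p$ is integral and $d\in\{0,\pm1\}^V$. Therefore $|d(K)|\le2$ and $t\,d(K)=x(K)-p(K)\in\mathbb Z$, which gives $t=\frac12$. In both cases, $x$ is half-integral.

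Finally, for $e\in F$, let $U$ be the vertex set of the component of $(V,F\setminus\{e\})$ containing the tail of $e$. No other arc of $F$ enters or leaves $U$, so $x(U)-y_e\in\mathbb Z$. Thus $y$ is half-integral, a contradiction. We conclude that $|V|\ge6$, and weak connectivity gives $|A|\ge5$. $\square$
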